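\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\FF}{\mathsf{F}}

\title{The Exact Diversity Ratio of Greedy with Common Elements\\ under a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Guo, Neumann and Neumann compute $r$ diverse solutions to a submodular maximization problem by fixing some common elements and then repeatedly inserting a least represented element, with ties going to the solution that has the fewest remaining choices. We ask what fraction of the optimal diversity this algorithm attains on an arbitrary matroid. For every $r$ and every proportion of common elements, the answer is exactly a worst-case ratio between online and fluid values in the multisecretary problem. Without common elements, the ratio is at least $19/27$, with equality at $r=3$, and it equals $1-(\ln r+O(1))/r$. If the common elements fill a fraction $\beta>0$ of the rank, it has a closed form for all large $r$, with limit $(1-\beta)/(1+3\beta)$. The same correspondence shows that the logarithmic factor in the Frank--Wolfe bound on the objective gap of greedy base packing cannot be removed.
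\end{abstract}

\section{Introduction}
A diverse solutions problem asks for several good solutions that differ from each other as much as possible, usually in the sum of their pairwise Hamming distances. A simple way to obtain them is to keep using the elements that have been used least. Under a cardinality constraint this balances the elements perfectly. Under a general matroid, an insertion can block many other elements, so it matters which solution receives it.

Several methods with provable guarantees are known. In the absence of a quality requirement, $r$ maximally diverse bases can be computed exactly by matroid union \cite{HKKO}. Local search over whole solutions gives the ratio $\max\{1-2/r,1/2\}$ for many problems \cite{HKKKKO}, and farthest insertion gives $1/2$ in any metric space \cite{BG}. The latter also underlies bicriteria algorithms for linear objectives \cite{Gao}. For monotone submodular objectives, Do, Guo, Neumann and Neumann \cite{DGNN}, building on \cite{NBN}, study \emph{greedy with common elements}. It secures quality with $b$ shared elements and then inserts least represented elements, never revising a choice. They prove the diversity ratio $1-b/K$ on uniform matroids of rank $K$. For general matroids they introduce a tie-breaking rule, which favors the solution with the fewest remaining choices, and prove an absolute lower bound on the diversity. That bound is attained, but for large $r$ and large rank it can be as small as a quarter of the optimum, even at $b=0$. The general theorem on greedy over a matroid \cite{FNW} gives $1/2$ at $b=0$.

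In this work, we ask for the true diversity ratio of this algorithm, and for what the tie-breaking rule contributes to it. The answer involves two other subjects. The first is Thorup's greedy packing \cite{Thorup}, in which each base has minimum weight with respect to the loads of the earlier ones. Harb, Quanrud and Chekuri \cite{HQC} identified it with the Frank--Wolfe method with step size $1/(k+1)$, whose objective gap is $O(\log k/k)$ \cite{FG,HQC}. The lower bounds we know of \cite{dVC,AK} concern the largest error in a single load, and do not decide whether this logarithm is needed. The second is the multisecretary problem, in which $j$ out of $r$ i.i.d.\ candidates are hired online \cite{DLR}. For continuous values, its optimal policy is known to lose an amount of order $\log r$ against the offline optimum \cite{Lueker,Bray} and against the fluid relaxation \cite{WangWang}. We are not aware of an earlier connection between the two subjects.

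\paragraph{Our Contributions} Let $\rho_r(\beta)$ be the worst-case diversity ratio of the algorithm when $b$ is a fraction $\beta$ of the rank, and let $H_r$ be the $r$-th harmonic number.
\begin{itemize}
\item We show that the tie-breaking rule turns the algorithm into a truncated greedy base packing. On every matroid, such a packing does at least as well as the optimal policy of an associated multisecretary problem, for all numbers of posts at once. Conversely, every multisecretary instance is reproduced by a matroid, up to rounding (Theorem~\ref{thm:main}). This determines $\rho_r(\beta)$ for all $r$ and $\beta$ (Theorem~\ref{thm:ratio}).
\item We prove that $1-H_r/r\le\rho_r(0)\le1-H_r/r+O(1/r)$ and that $\min_r\rho_r(0)=19/27$ (Theorems~\ref{thm:log} and~\ref{thm:const}). Without the tie-breaking rule, the ratio does not tend to $1$. For $\beta\ge4H_r/(r-1)$, we give $\rho_r(\beta)$ in closed form (Theorem~\ref{thm:common}).
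\item We determine the worst-case relative objective gap of greedy base packing over all matroids, including the leading constant. After $r$ bases it is $(\ln r+O(1))/r$ (Appendix~\ref{app}).
\end{itemize}

\section{Preliminaries}
This section fixes the algorithm and the online problem, and collects the facts about the latter that we need.

\subsection{Problem and Definitions}
Let $M=(V,\I)$ be a loop-free matroid with rank function $r_M(\cdot)$, rank $r_M\ge1$ and closure $cl_M$. A set \emph{spans} the elements of its closure. We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$. For $r\ge2$, let $\I^r$ consist of the multisets of $r$ independent sets. If $n_v(P)$ members of $P\in\I^r$ contain $v$, the sum of pairwise Hamming distances in $P$ is
\[ss(P)=\sum_{v\in V}n_v(P)\,[r-n_v(P)].\]
Given a non-negative monotone submodular $f$ and $\alpha\in[0,1]$, the problem of \cite{DGNN} is to maximize $ss(P)$ over those $P\in\I^r$ whose members all have value at least $\alpha\max_{z\in\I}f(z)$.

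\begin{definition}[Algorithm 1 of \cite{DGNN}]
Greedy with common elements takes an integer $b\in[0,r_M)$. Its first phase runs $b$ steps of the classical greedy algorithm for $f$, obtains $x\in\I$, and lets $P$ consist of $r$ copies of $x$. In the second phase, a pair $(z,v)$ is \emph{available} if $z\in P$, $v\notin cl_M(z)$ and $n_v(P)<\lceil r/2\rceil$. While there is an available pair, the algorithm picks one that lexicographically minimizes
\[\big(n_v(P),\ |V\setminus cl_M(z)|,\ f(z),\ f(z)-f(z\cup\{v\})\big)\]
and adds $v$ to $z$.
\end{definition}

We call the four coordinates \emph{rules}, and denote the collection of possible outputs by $\mathcal{A}(f,\I,b,r)$. Let $\opt(M,r)=\max_{Q\in\I^r}ss(Q)$. For rational $\beta\in[0,1)$, define
\[\rho_r(\beta)=\inf\left\{\frac{ss(P)}{\opt(M,r)}:\ P\in\mathcal{A}(f,\I,b,r),\ b=\beta r_M\right\},\]
where the infimum ranges over all $M$ and $f$. The denominator is the optimal value at $\alpha=0$ and bounds the optimal value at every $\alpha$. Thus $\rho_r(\beta)$ is an approximation ratio whenever the output is feasible, which by \cite{DGNN} includes all $\alpha\le\beta/2$.

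In the \emph{multisecretary problem}, independent copies of a random variable $\xi$ arrive one at a time, and each is hired or rejected on arrival. Throughout, $\xi$ is bounded and non-negative with $\E\xi>0$, and $U$ is uniform on $[0,1]$. Integrals without limits are over $t\in[0,\infty)$. Put
\[q(t)=\Pr[\xi>t],\qquad G(\lambda)=\E(\xi-\lambda)^+,\qquad \Phi(a,a')=\E\max\{a,a'+\xi\}=a+G(a-a').\]
For $\lambda\ge0$ we have $G(\lambda)=\int_\lambda^\infty q$. The function $\Phi$ is non-decreasing in both arguments, and $\Phi(a+c,a'+c)=\Phi(a,a')+c$.

\begin{definition}
The \emph{online value} $W_k(j)$ is the largest expected total value hired from $k$ candidates into $j$ posts. It is given by $W_0(\cdot)=W_k(0)=0$ and
\begin{equation}\label{eq:bellman}
W_k(j)=\Phi\big(W_{k-1}(j),W_{k-1}(j-1)\big).
\end{equation}
The \emph{fluid value}, in which only the expected number of hires is limited to $j$, is
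\begin{equation}\label{eq:fluid}
F_k(j)=\int\min\{kq,j\}=\min_{\lambda\ge0}\{kG(\lambda)+j\lambda\}.
\end{equation}
\end{definition}
The two expressions in \eqref{eq:fluid} agree because $q$ is non-increasing. Multiplying $\xi$ by a positive constant multiplies both values by that constant.

\subsection{Some Useful Properties}
We first split $ss$ into levels. Let $N_j(P)=\sum_v\min\{n_v(P),j\}$ and $\mu=\lfloor r^2/4\rfloor$. Let $w_j=2$ for $1\le j<r/2$, $w_j=1$ for $j=r/2$, and $w_j=0$ for $j>r/2$. Comparing increments shows that
\[\psi(t)=\sum_jw_j\min\{t,j\}\]
is the piecewise linear function that equals $i(r-i)$ at the integers $0\le i\le\lceil r/2\rceil$ and equals $\mu$ from $\lfloor r/2\rfloor$ on. In particular, $\sum_jw_j=r-1$ and $\sum_jjw_j=\mu$.

\begin{observation}\label{obs:levels}
For all $P\in\I^r$, $ss(P)\le\sum_jw_jN_j(P)$, with equality if every $n_v(P)\le\lceil r/2\rceil$. Deleting the copies above this limit leaves the right-hand side unchanged, so $\opt(M,r)=\max_{Q\in\I^r}\sum_jw_jN_j(Q)$.
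\end{observation}

We also use the identity
\begin{equation}\label{eq:all}
i(r-i)=2\sum_{j=1}^{r-1}\min\{i,j\}-(r-1)i\qquad(i=0,\dots,r).
\end{equation}
The corresponding quantities for the online problem are
\[\WW=\sum_jw_jW_r(j)\qquad\text{and}\qquad\FF=\sum_jw_jF_r(j)=\int\psi(rq).\]
The next lemma is the standard guarantee of a fixed threshold \cite{GvR,Yan}.

\begin{lemma}\label{lem:static}
For $1\le j\le r$, $\gamma_{r,j}F_r(j)\le W_r(j)\le F_r(j)$, where $\gamma_{r,j}=\E\min\{\Bin(r,j/r),j\}/j$.
\end{lemma}
\begin{proof}
For any $\lambda\ge0$, the hired values sum to at most $j\lambda+\sum_{i=1}^r(\xi_i-\lambda)^+$, which gives the upper bound. For the lower bound, let $p=j/r$ and hire every candidate in the top $p$-quantile while posts remain, randomizing at an atom. The expected number of hires is $j\gamma_{r,j}$, and a hired candidate has mean value $\int\min\{q,p\}/p=F_r(j)/j$.
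\end{proof}

For finer estimates we use the optimal thresholds $\tau_k(j)=W_k(j)-W_k(j-1)$, with $\tau_k(0)=\infty$. Taking differences in \eqref{eq:bellman} gives the recursion of Derman, Lieberman and Ross \cite{DLR},
\begin{equation}\label{eq:dlr}
\tau_{k+1}(j)=\tau_k(j)+\int_{\tau_k(j)}^{\tau_k(j-1)}q\qquad(j\ge1).
\end{equation}
Since $0\le q\le1$, induction gives $0\le\tau_k(j)\le\tau_{k+1}(j)\le\tau_k(j-1)$, and $\tau_k(j)=0$ for $j>k$. Define
\[\nu_k(t)=|\{j\ge1:\tau_k(j)>t\}|,\qquad s_k=\int\nu_k(k-\nu_k),\qquad e_k=\int(\nu_k-kq)^2,\qquad\sigma=\int q(1-q).\]
Then $\nu_k$ is non-increasing with values in $\{0,\dots,k\}$, and $W_k(j)=\int\min\{\nu_k,j\}$. In particular, $\WW=\int\psi(\nu_r)$. We call $\xi$ an \emph{$r$-point variable} if it is uniform on a multiset of $r$ values. In that case $rq$ takes integer values.

\begin{lemma}\label{lem:identity}
We have $\int\nu_k=k\,\E\xi$ for all $k$, and
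\begin{equation}\label{eq:identity}
s_r=r(r-H_r)\sigma+r\sum_{k=1}^{r-1}\frac{e_k}{k(k+1)}.
\end{equation}
Moreover, if $\xi$ is an $r$-point variable, then $\FF-\WW\le rH_r\sigma$.
\end{lemma}
\begin{proof}
On the interval $[\tau_k(i+1),\tau_k(i))$ we have $\nu_k=i$, and $\nu_{k+1}-\nu_k$ is the indicator of the subinterval $[\tau_k(i+1),\tau_{k+1}(i+1))$. By \eqref{eq:dlr}, this indicator and $q$ have the same integral over the interval. Summing over $i$ gives $\int\nu_{k+1}-\int\nu_k=\E\xi$. It also gives, for $k\ge1$,
\[s_{k+1}-s_k=\int\big[\nu_k+(k-2\nu_k)(\nu_{k+1}-\nu_k)\big]=\int\big[\nu_k+(k-2\nu_k)q\big]=\frac{s_k}{k}+k\sigma+\frac{e_k}{k}.\]
Hence
\[\frac{s_{k+1}}{k+1}-\frac{s_k}{k}=\frac{k}{k+1}\sigma+\frac{e_k}{k(k+1)},\]
and summing from $s_1=0$ yields \eqref{eq:identity}. For the last claim, apply \eqref{eq:all} to the integer-valued functions $rq$ and $\nu_r$, which have equal integrals. Since $w_j\le2$ and $W_r(j)\le F_r(j)$,
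\[\FF-\WW\le2\sum_{j=1}^{r-1}[F_r(j)-W_r(j)]=r^2\sigma-s_r\le rH_r\sigma.\qedhere\]
\end{proof}

\section{The Diversity Ratio of Greedy With Common Elements}
We first describe the output of the algorithm, then match it with the online problem, and finally evaluate the resulting ratio. All our worst-case instances for $\rho_r(\beta)$ have a linear objective, and every run of the algorithm on them gives the same diversity.

\subsection{From Tie-Breaking to Greedy Packings}
\begin{definition}
For a sequence $B=(B_1,\dots,B_r)$ of independent sets, let $X_{k,j}$ be the set of elements that lie in fewer than $j$ of $B_1,\dots,B_{k-1}$. We call $B$ a \emph{greedy packing of depth $h$} if $B_k\cap X_{k,j}$ is a base of $X_{k,j}$ for all $k\in[r]$ and $j\in[h]$. It is \emph{guided} by given element weights if, in addition, $B_k\cap X_{k,j}$ arises from $B_k\cap X_{k,j-1}$ by repeatedly adding a heaviest element of $X_{k,j}$ that is not yet spanned.
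\end{definition}

At depth $r$, the condition says that each $B_k$ is a minimum-weight base for the loads of its predecessors, which is Thorup's process. The algorithm of \cite{DGNN} grows all solutions together, but its second rule keeps their closures nested, as in the forest decomposition of Nagamochi and Ibaraki \cite{NI}. This lets us reorder its work.

\begin{lemma}\label{lem:packing}
Let $P\in\mathcal{A}(f,\I,b,r)$, let $x$ be the set chosen in the first phase, and let $M'$ be $M/x$ with its loops deleted. There is a greedy packing $B$ of depth $\lceil r/2\rceil$ in $M'$ such that $ss(P)=\sum_jw_jN_j(B)$. If $f$ is linear, then $B$ is guided by the weights $f(\{v\})$.
\end{lemma}
\begin{proof}
The elements of $cl_M(x)$ contribute nothing to $ss(P)$. With $x$ removed from every solution, the second phase is a run in $M'$ that starts from empty sets, so we work in $M'$. Start with $B_1=\dots=B_r=\emptyset$. Whenever the algorithm inserts an element $v$, add $v$ to the first $B_k$ that does not span it.

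We claim that $cl(B_1)\supseteq\dots\supseteq cl(B_r)$ at all times, and that these flats are, as a multiset, the closures of the solutions. Suppose this holds when the algorithm picks $(z,v)$. By the second rule, $cl(z)$ is the largest flat of the chain that misses $v$. So $B_k$ exists and $cl(B_k)=cl(z)$. After the step, both flats become $cl(B_k\cup\{v\})$, which lies in $cl(B_{k-1})$ if $k>1$. This proves the claim. In particular, $n_v(B)=n_v(P)\le\lceil r/2\rceil$ for all elements of $M'$, and Observation~\ref{obs:levels} gives the formula for $ss(P)$.

Counts only grow, and an element that is in no available pair never returns to one. Hence the count of the selected element never decreases from one step to the next. Let \emph{round $j$} consist of the steps in which this count is $j-1$. At the end of round $j\le\lceil r/2\rceil$, every element with fewer than $j$ copies is spanned by all the sets.

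Once $v$ enters $B_k$, it is spanned by $B_1,\dots,B_k$, so successive copies of $v$ go to increasing indices. Define $X_{k,j}$ from the final sets. An element of the final $B_k$ therefore enters it by the end of round $j$ exactly when it belongs to $X_{k,j}$. At the end of round $j$, each $v\in X_{k,j}$ either has fewer than $j$ copies or has a copy in some $B_i$ with $i\ge k$. In both cases the current $B_k$ spans $v$. So the final $B_k\cap X_{k,j}$ is a base of $X_{k,j}$.

Finally, let $f$ be linear, and suppose the step $(z,v)$ in round $j$ adds $v$ to $B_k$. Any $u\in X_{k,j}$ that the current $B_k$ does not span has all its copies in $B_1,\dots,B_{k-1}$, so its count is at most $j-1$. The pair $(z,u)$ is then available and at least as good as $(z,v)$ under the first three rules. Thus $f(\{v\})\ge f(\{u\})$.
\end{proof}

\subsection{Greedy Packings and the Multisecretary Problem}
The following theorem is our main tool. In it, sets play the role of candidates, and the truncation level $j$ plays the role of the number of posts.

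\begin{theorem}\label{thm:main}
Let $y\ne0$ be a point in the independence polytope of a matroid, and let $\xi=|\{v:y_v>U\}|$. Then for every greedy packing $B=(B_1,\dots,B_r)$ of depth $h$ and every $j\in[h]$,
\[N_j(B)\ge W_r(j)\qquad\text{and}\qquad\sum_v\min\{ry_v,j\}=F_r(j).\]
Moreover, this is tight for every distribution. For any $\xi$, there is a loop-free laminar matroid $M_\xi=([n],\I)$ of rank $\lceil\E\xi\rceil$, and a $Q\in\I^r$, such that for every greedy packing $B$ of depth $h$ guided by the weights $v\mapsto v$ and every $j\in[h]$,
\[N_j(B)\le W_r(j)+r\qquad\text{and}\qquad N_j(Q)\ge F_r(j)-1.\]
\end{theorem}
\begin{proof}
For the given $\xi$ and $t\in[i-1,i)$, the value $q(t)$ is the $i$-th largest coordinate of $y$. This gives the formula for $F_r(j)$. For any $X\subseteq V$, we have $(\xi-|V\setminus X|)^+\le|\{v\in X:y_v>U\}|$. Taking expectations,
\begin{equation}\label{eq:rank}
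G(|V\setminus X|)\le\sum_{v\in X}y_v\le r_M(X).
\end{equation}
Let $L_k(j)=N_j(B_1,\dots,B_k)$, so that $L_0(\cdot)=L_k(0)=0$. By the definition of a greedy packing,
\begin{equation}\label{eq:rec}
L_k(j)=L_{k-1}(j)+r_M(X_{k,j})\qquad\text{and}\qquad|V\setminus X_{k,j}|=L_{k-1}(j)-L_{k-1}(j-1).
\end{equation}
With \eqref{eq:rank}, this gives $L_k(j)\ge\Phi(L_{k-1}(j),L_{k-1}(j-1))$. Since $\Phi$ is monotone, induction on $k$ and \eqref{eq:bellman} give $L_k(j)\ge W_k(j)$.

For tightness, let $n$ be the least integer with $\xi\le n$ almost surely. For $0\le m\le n$, put $g_m=G(n-m)$ and $\varphi(m)=\lceil g_m\rceil$. We have $g_0=0$, and the differences $g_m-g_{m-1}$ are non-decreasing and lie in $(0,1]$. Hence $\varphi(1)=1$, and the increments of $\varphi$ are $0$ or $1$. Define $M_\xi$ by
\[\I=\{z\subseteq[n]:|z\cap[m]|\le\varphi(m)\text{ for all }m\in[n]\}.\]
This is a loop-free laminar matroid in which $[m]$ has rank $\varphi(m)$.

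We show by induction on $k$ that every $X_{k,j}$ with $j\le h$ is a prefix of $[n]$. This is clear for $k=1$. Suppose $X_{k,j}=[m_j]$, where $0=m_0\le m_1\le\dots\le m_h$. Extend the base $B_k\cap[m_{j-1}]$ of $[m_{j-1}]$ by the $\varphi(m_j)-\varphi(m_{j-1})$ largest elements of $[m_j]$, all of which exceed $m_{j-1}$. For $m_{j-1}<m\le m_j$, the resulting set has
\[\max\{\varphi(m_{j-1}),\ \varphi(m_j)-(m_j-m)\}\le\varphi(m)\]
elements in $[m]$, so it is independent. As $B$ is guided, this set is $B_k\cap[m_j]$. The set $X_{k+1,j}$ arises from $[m_j]$ by deleting exactly the added elements, so it is again a prefix.

It follows that $r_M(X_{k,j})=\lceil G(|V\setminus X_{k,j}|)\rceil$. Now \eqref{eq:rec} gives $L_k(j)\le\Phi(L_{k-1}(j),L_{k-1}(j-1))+1$, and induction gives $L_k(j)\le W_k(j)+k$.

To construct $Q$, take $\lfloor rg_m\rfloor-\lfloor rg_{m-1}\rfloor$ copies of each element $m$. This number is $r(g_m-g_{m-1})$ rounded up or down, so it is at most $r$. List the copies in increasing order and deal them cyclically to $r$ sets. No set receives an element twice, and each receives at most $\lceil g_m\rceil$ elements of $[m]$, so $Q\in\I^r$. The indices $i$ with $r(g_i-g_{i-1})\le j$ form a prefix $[m]$. By \eqref{eq:fluid},
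\[N_j(Q)=\lfloor rG(n-m)\rfloor+j(n-m)\ge F_r(j)-1.\qedhere\]
\end{proof}

The rounding errors in Theorem~\ref{thm:main} do not grow when $\xi$ is scaled. We can therefore eliminate the matroid from the definition of $\rho_r(\beta)$.

\begin{theorem}\label{thm:ratio}
For every $r\ge2$ and rational $\beta\in[0,1)$,
\[\rho_r(\beta)=\inf_\xi\ \frac{\WW}{\FF+\frac{\beta}{1-\beta}\,r(r-1)\,\E\xi}.\]
The infimum is the same over all $\xi$ as over $r$-point variables.
\end{theorem}
\begin{proof}
Take $P$, $x$, $M'$ and $B$ as in Lemma~\ref{lem:packing}, and let $Q\in\I^r$. By the exchange property, deleting at most $b$ elements from a member of $Q$ makes it independent in $M'$. Do so, extend each member to a base of $M'$, and call the result $Q'$. Then $N_j(Q)\le N_j(Q')+rb$. Apply Theorem~\ref{thm:main} in $M'$ with $y_v=n_v(Q')/r$. The resulting $\xi$ is an $r$-point variable with $\E\xi=r_M-b$ and $F_r(j)=N_j(Q')$. Hence
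\[ss(P)\ge\WW\qquad\text{and}\qquad ss(Q)\le\sum_jw_jN_j(Q)\le\FF+b\,r(r-1).\]
As $b=\beta\,\E\xi/(1-\beta)$, this shows that $\rho_r(\beta)$ is at least the infimum over $r$-point variables.

For the other direction, take any $\xi$, and scale it so that $\E\xi$ and $b=\beta\,\E\xi/(1-\beta)$ are integers. Let $M$ be the direct sum of $M_\xi$ and $b$ classes of $r$ parallel elements each. Then $b=\beta r_M$. Let $f$ be linear, with weight $v$ on $v\in[n]$ and weight $\Lambda>n$ on the new elements. The first phase takes one element from each class, so $M'=M_\xi$. By Lemma~\ref{lem:packing} and Theorem~\ref{thm:main}, $ss(P)\le\WW+r(r-1)$. Now give the members of the multiset $Q$ from Theorem~\ref{thm:main} distinct elements of each class. Observation~\ref{obs:levels} yields
\[\opt(M,r)\ge\FF-(r-1)+b\,r(r-1).\]
Letting the scale tend to infinity proves the claim.
\end{proof}

If $\beta>0$ and $\Lambda$ is large, all solutions in this construction are nearly optimal for $f$. The ratio is then tight against the true optimum at every threshold $\alpha<1$. At $b=0$, the proof works for any non-negative weights on the levels $j\le\lceil r/2\rceil$, so it covers every diversity measure $\sum_v\psi(n_v)$ with $\psi(0)=0$ and $\psi$ concave, non-decreasing and constant from $\lceil r/2\rceil$ on.

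The infimum is also computable. For an $r$-point variable with values $a_1\ge\dots\ge a_r\ge0$, we have $F_r(j)=a_1+\dots+a_j$, so the denominator is linear in the $a_i$. Normalize it to $1$, and replace each maximum in \eqref{eq:bellman} by a variable that is at least both of its arguments. This expresses $\rho_r(\beta)$ as a linear program with $O(r^3)$ variables and constraints.

\subsection{The Ratio Without Common Elements}
The lower bound in the next theorem has the order predicted by the Frank--Wolfe analysis \cite{FG,HQC}. For the upper bound we use uniformly distributed values, as in \cite{Lueker,Bray}. We need the leading constant, so we estimate the error terms in \eqref{eq:identity} directly.

\begin{theorem}\label{thm:log}
For every $r\ge2$, $\rho_r(0)\ge1-H_r/r$. Moreover, there is an absolute constant $C$ such that $\rho_r(0)\le1-(H_r-C)/r$ for every $r\ge2$.
\end{theorem}
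\begin{proof}
For an $r$-point variable, $\FF=\int\psi(rq)\ge r^2\sigma$, and Lemma~\ref{lem:identity} gives $\FF-\WW\le rH_r\sigma$. The lower bound follows from Theorem~\ref{thm:ratio}.

For the upper bound, let $\xi=(U-1/2)^+$, so that $q(t)=(1/2-t)^+$ and $\sigma=1/12$. We show that
\begin{equation}\label{eq:ek}
e_k\le1+(1+H_k)^2\sqrt k\qquad(k\ge1).
\end{equation}
All $\tau_k(j)$ with $j\ge1$ lie in $[0,1/2]$, and \eqref{eq:dlr} remains valid if we set $\tau_k(0)=1/2$. In terms of $u_k(j)=1/2-\tau_k(j)$, it reads
\[u_{k+1}(j)=u_k(j)-\tfrac12u_k(j)^2+\tfrac12u_k(j-1)^2.\]
This is the upwind scheme for Burgers' equation; see \cite{Harabetian} for logarithmic errors in such schemes. Its right-hand side is non-decreasing in both arguments on $[0,1]$, which lets us prove by induction that
\begin{equation}\label{eq:barrier}
u_k(j)\le\frac{j+H_k}{k+1}\qquad(k,j\ge0),
\end{equation}
where $H_0=0$. The cases $k=0$ and $j=0$ are immediate. For $j\ge1$, let $A=(j+H_k)/(k+1)$. If $A>1$, the bound required at $k+1$ exceeds $1/2$ and holds trivially. Otherwise,
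\begin{align*}
u_{k+1}(j)&\le A-\frac{A^2}2+\frac12\Big(A-\frac1{k+1}\Big)^2=\frac{kA}{k+1}+\frac1{2(k+1)^2}\\
&\le\frac{(k+1)A}{k+2}+\frac1{(k+1)(k+2)}=\frac{j+H_{k+1}}{k+2}.
\end{align*}

Fix $k\ge1$, and put $c=1+H_k\ge2$ and $D=\nu_k-kq$. The function $D$ vanishes for $t\ge1/2$. For $t<1/2$, we have $\tau_k(\nu_k(t)+1)\le t$, that is, $q(t)\le u_k(\nu_k(t)+1)$. So \eqref{eq:barrier} gives $D\ge-c$. Since $\int D=0$, it follows that $\int D^+\le c/2$ and $\int|D|\le c$. We next bound $D$ from above in two ranges.
\begin{itemize}
\item Let $t\ge k^{-1/2}$. As $\nu_k$ is non-increasing and $q$ is $1$-Lipschitz, $D\ge D(t)-\sqrt k$ on $[t-k^{-1/2},t]$. Therefore $k^{-1/2}(D(t)-\sqrt k)\le c/2$, which gives $D(t)\le c\sqrt k$.
\item Let $k^{-2}\le t<k^{-1/2}$. Since $q\le1/2$, \eqref{eq:dlr} gives $\tau_{i+1}(j)\le[\tau_i(j)+\tau_i(j-1)]/2$ for all $i$, and hence $\tau_k(j)\le\Pr[\Bin(k,1/2)\ge j]$. For $j=\lceil k/2+\sqrt{k\ln k}\,\rceil$, Hoeffding's inequality bounds this by $k^{-2}\le t$. Thus $\nu_k(t)\le k/2+\sqrt{k\ln k}$. As $kq(t)\ge k/2-\sqrt k$, we again have $D(t)\le c\sqrt k$.
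\end{itemize}
For $t<k^{-2}$ we use $|D|\le k$. Altogether $e_k\le1+c\sqrt k\int|D|$, which proves \eqref{eq:ek}.

By \eqref{eq:ek}, the series $\sum_ke_k/[k(k+1)]$ converges. So for an absolute constant $C'$, \eqref{eq:identity} gives
\begin{equation}\label{eq:sr}
s_r\le r(r-H_r+C')\sigma.
\end{equation}
For integers $0\le i\le r$, we have $\psi(i)\le i(r-i)+((i-r/2)^+)^2$. Also $(\nu_r-r/2)^+\le|\nu_r-rq|$. Therefore
\[\WW\le s_r+e_r\le r^2\sigma-rH_r\sigma+O(r).\]
On $[0,r/2]$, the interpolant $\psi(t)$ is at least $t(r-t)-1/4$, so $\FF\ge r^2\sigma-1/8$. Theorem~\ref{thm:ratio} now gives $\rho_r(0)\le\WW/\FF\le1-H_r/r+O(1/r)$.
\end{proof}

Thus the worst number of solutions is a small one, and we can identify it.

\begin{theorem}\label{thm:const}
For every $r\ge2$, $\rho_r(0)\ge19/27$. Moreover, equality holds if and only if $r=3$, where it is attained by a matroid with $27$ elements.
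\end{theorem}
\begin{proof}
For $r\ge10$, Theorem~\ref{thm:log} gives $\rho_r(0)\ge1-H_{10}/10>0.707$, whereas $19/27<0.704$. For smaller $r$, Lemma~\ref{lem:static} shows that $\WW/\FF$ is at least the average of the $\gamma_{r,j}$ with weights $w_jF_r(j)$. For $r\le3$ only $j=1$ occurs, with $\gamma_{2,1}=3/4$ and $\gamma_{3,1}=19/27$. De Moivre's formula for the mean deviation of a binomial variable gives $\gamma_{r,j}=1-\binom rjp^j(1-p)^{r-j+1}$, where $p=j/r$. The remaining values, rounded down, are as follows.
\[\begin{array}{c|cccccc}
&r=4&r=5&r=6&r=7&r=8&r=9\\\hline
j=1&0.683&0.672&0.665&0.660&0.656&0.653\\
j=2&0.812&0.792&0.780&0.772&0.766&0.761\\
j=3&&&0.843&0.832&0.823&0.817\\
j=4&&&&&0.863&0.855
\end{array}\]
Since $F_r(1)\le F_r(2)$, level $1$ carries at most $2/3$ of the weight for $r=4$, and at most half of it for $r\ge5$. So the average is at least $(2\cdot0.683+0.812)/3=0.726$ for $r=4$, and at least $(0.653+0.761)/2=0.707$ for $5\le r\le9$.

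For tightness, let $r=3$, and let $\xi$ be $27$ with probability $1/3$ and $0$ otherwise. Then $M_\xi$ has $n=27$ and $\varphi(m)=\lceil m/3\rceil$. The residue classes modulo $3$ are disjoint bases, so $\opt(M_\xi,3)=54$. With $f(z)=\sum_{v\in z}v$, the sets $X_{k,1}$ are $[27]$, $[18]$ and $[12]$, of ranks $9$, $6$ and $4$. Hence $ss(P)=2\cdot19=38$.
\end{proof}

The convergence in Theorem~\ref{thm:log} depends on the second rule, already in a graph with four edges.

\begin{observation}
If the second rule is dropped, then for every $r$ divisible by $6$ the algorithm with $b=0$ can return only $17/18$ of the optimal diversity.
\end{observation}
\begin{proof}
Take $f=0$ and the graphic matroid of a triangle with sides $1,2,3$ and an edge $4$ parallel to $3$. Using each of $\{1,3\}$ and $\{2,4\}$ $r/2$ times gives the optimal diversity $r^2$. In each of its first $r/3$ rounds, the algorithm may turn three empty solutions into $\{1,2\}$, $\{3\}$ and $\{4\}$. Every solution then spans $3$ and $4$. The final counts are $r/2,r/2,r/3,r/3$, and the diversity is $17r^2/18$.
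\end{proof}

\subsection{The Ratio With Common Elements}
Once $\beta$ is at least a constant multiple of $(\log r)/r$, the infimum in Theorem~\ref{thm:ratio} is attained by a constant $\xi$.

\begin{theorem}\label{thm:common}
For every $r\ge2$ and rational $\beta\in[0,1)$, $\rho_r(\beta)\ge\frac{1-\beta}{1+3\beta}\,\rho_r(0)$. Moreover, if $\beta\ge4H_r/(r-1)$, then
\[\rho_r(\beta)=\frac{(1-\beta)\lfloor r^2/4\rfloor}{(1-\beta)\lfloor r^2/4\rfloor+\beta r(r-1)}.\]
\end{theorem}
\begin{proof}
Let $\theta=\beta r(r-1)/(1-\beta)$, and note that $r(r-1)/4\le\mu\le r(r-1)$. From $\min\{rq,j\}\ge jq$ we get $\FF\ge\mu\,\E\xi$. Hence $\FF+\theta\,\E\xi\le[1+4\beta/(1-\beta)]\FF$, and Theorem~\ref{thm:ratio} gives the first claim.

The value in the second claim is $\mu/(\mu+\theta)$. It is attained by $\xi=1$, for which $\WW=\FF=\mu$. For the matching lower bound, we use that for integers $0\le i\le r$,
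\[\psi(i)-\frac{\mu i}{r}\ge\frac{\mu}{r^2}\,i(r-i).\]
Indeed, the left-hand side equals $\mu(r-i)/r$ if $i\ge r/2$, and is at least $i(r-i)/2$ if $i\le r/2$. For an $r$-point variable, integrating at $i=rq$ shows that $Z=\FF-\mu\,\E\xi$ is at least $\mu\sigma$. By Lemma~\ref{lem:identity},
\[\FF-\WW\le\frac{rH_r}{\mu}Z\le\frac{4H_r}{r-1}Z\le\beta Z.\]
Therefore
\[\frac{\WW}{\FF+\theta\,\E\xi}\ge\frac{(1-\beta)Z+\mu\,\E\xi}{Z+(\mu+\theta)\E\xi}\ge\min\Big\{1-\beta,\ \frac{\mu}{\mu+\theta}\Big\}=\frac{\mu}{\mu+\theta},\]
where the last step uses $\mu\le r(r-1)$.
\end{proof}

In particular, $\rho_r(\beta)\to(1-\beta)/(1+3\beta)$ as $r\to\infty$. This is the counterpart, for general matroids, of the ratio $1-\beta$ proved in \cite{DGNN} for uniform ones.

\section{Conclusion}
We determined the worst-case diversity ratio of greedy with common elements on general matroids. Its tie-breaking rule makes it a greedy base packing, and in the worst case the level sums of such a packing follow the Bellman equation of the multisecretary problem. This gave the constant $19/27$, the rate $1-(\ln r+O(1))/r$, and the exact cost of the common elements. Our worst-case matroids are laminar. We do not know whether the logarithmic factor also occurs for spanning trees of graphs, or when ties between elements are broken at random.

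\appendix
\section{On Greedy Base Packing}\label{app}
Theorem~\ref{thm:main} applies directly to Thorup's process. Let $B_1,\dots,B_r$ be bases, each of minimum weight for the loads of its predecessors, and let $y^r$ be the average of their incidence vectors. Let $y^*$ be the vector of ideal loads, which is the minimum-norm point of the base polytope. The Frank--Wolfe bound \cite[Theorem~8]{HQC} gives $\|y^r\|^2-\|y^*\|^2=O(r_M\log r/r)$ in the Euclidean norm. We show that this order is attained, and find the leading constant relative to $r_M-\|y^*\|^2$. The lower bound concerns this objective gap, and not the distance $\|y^r-y^*\|$.

\begin{theorem}
For every matroid and every greedy packing of $r\ge2$ bases,
\[\|y^r\|^2-\|y^*\|^2\le\frac{H_r}{r}\big(r_M-\|y^*\|^2\big).\]
Moreover, there is an absolute constant $C$ with the following property. For every $r\ge2$, there are a laminar matroid with $r_M-\|y^*\|^2\ge2r_M/3$ and a fixed tie-breaking order for which
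\[\|y^r\|^2-\|y^*\|^2\ge\frac{H_r-C}{r}\big(r_M-\|y^*\|^2\big).\]
\end{theorem}
\begin{proof}
The sequence $B$ is a greedy packing of depth $r$, and $ss(B)=r^2(r_M-\|y^r\|^2)$. For any $\xi$ with $\E\xi=r_M$, applying \eqref{eq:all} to the counts $n_v(B)$ and to $\nu_r$ gives
\begin{equation}\label{eq:diff}
ss(B)-s_r=2\sum_{j=1}^{r-1}[N_j(B)-W_r(j)].
\end{equation}
Use Theorem~\ref{thm:main} with $y=y^*$, for which $\E\xi=r_M$ and $\sigma=r_M-\|y^*\|^2$. Then \eqref{eq:diff} and \eqref{eq:identity} give $ss(B)\ge s_r\ge r(r-H_r)\sigma$, which is the first claim.

For tightness, take an integer $K\ge3r$ and $\xi=8K(U-1/2)^+$. Then $\E\xi=K$ and $\sigma=2K/3$, and \eqref{eq:sr} holds by scaling. Pack bases in $M_\xi$, breaking ties in favor of larger labels. This packing is guided, so Theorem~\ref{thm:main} and \eqref{eq:diff} give
\[ss(B)\le s_r+2r^2\le r(r-H_r+C'+1)\sigma.\]
The vector with coordinates $y_m=g_m-g_{m-1}=\int_{n-m}^{n-m+1}q$ lies in $[0,1]^n$, satisfies all prefix constraints and sums to $K$. It is therefore in the base polytope. By Jensen's inequality,
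\[r_M-\|y^*\|^2\ge\sum_my_m(1-y_m)\ge\sigma=2r_M/3.\]
Substituting this upper bound for $\sigma$ in the previous display proves the second claim with $C=C'+1$.
\end{proof}

\end{document}
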